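\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{theom}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{rmq}{Remark}
\newcommand{\wmin}{\omega_{*}}
\newcommand{\wmax}{\omega^{*}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\KK}{{\mathbb K}}
\newcommand{\XX}{{\mathcal X}}
\newcommand{\II}{{\mathcal I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lr}[1]{\langle #1\rangle}

\begin{document}

\title{Stabilization of conservative systems with continuous spectrum, and a sharp threshold for the Maxwell-Lorentz model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear conservative systems with finitely many scalar inputs are considered, with convergence in the energy norm. In the presence of absolutely continuous spectrum, neither a constant bounded linear feedback nor square integrable controls can bring every state to rest. We prove that a time-varying linear state feedback of arbitrarily small gain does so for a Baire-generic bounded control operator. The only assumption is that there are enough inputs for a cyclic control operator to exist, which is necessary.
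We then answer a question of Beauchard, Pereira da Silva and Rouchon on the boundary stabilization of a one-dimensional Maxwell-Lorentz medium with resonance frequency $p(x)$. If $p$ is $C^1$ and not constant, no control strategy works. Among absolutely continuous profiles with $p'\ge c>0$, the threshold is $L\log L$. No profile with $\int p'\log p'<\infty$ is stabilizable. In every class defined by $\int p'\psi(p')<\infty$, where $\psi$ increases continuously to infinity and $\psi=o(\log)$, a generic profile is stabilizable from the boundary. The positive results rely on Baire's theorem and give no convergence rate.
\end{abstract}

\section{Introduction}

\subsection{Stabilization in the presence of continuous spectrum}

A conservative linear system of infinite dimension cannot be stabilized exponentially by a finite rank bounded feedback \cite{Gibson}; see \cite{SW} for a recent statement on ensembles. Under a controllability assumption, collocated damping gives weak stability \cite{Benchimol}. It gives strong stability when the spectrum is countable \cite{BP,CW} and, by the model theory of contractions \cite{SzNF}, when the spectral measure is singular. Absolutely continuous spectrum lies outside these results on strong stability.

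In \cite{BPR}, Beauchard, Pereira da Silva and Rouchon treat such a spectrum for an ensemble of Bloch equations. A train of impulses reverses the dispersion periodically, and a Lyapunov feedback then gives local convergence in the weak $H^1$ topology. Other targets, countable ensembles and bounded pulses are studied in \cite{BPR2,CG,MPR}. The reversal is available because the control of the Bloch equation is multiplicative. The conclusion of \cite{BPR} raises the general problem of neutrally stable systems with continuous spectrum. It asks, as a test case, whether a lossless non-homogeneous Maxwell-Lorentz medium can be stabilized with two boundary controls. The decay results for dispersive media in \cite{NP,CJR} concern dissipative materials and do not apply to it.

The earlier work closest to our method belongs to harmonic analysis. Kozma and Olevskii \cite[Theorem 4]{KO} expand any measurable function on the circle in a series with positive frequencies, which converges in $L^2$ on compact sets of almost full measure. Lev and Tselishchev \cite[Theorem 3.1]{LT} build a weighted $L^2$ space in which every function is the sum of a series of exponentials with increasing, uniformly discrete frequencies. These can be read as open-loop results, with impulsive controls, for a multiplication operator and a specially built actuator. We borrow from \cite[Lemma 4.1]{KO} the idea of treating narrow bands one after the other with contracted copies of one analytic function. We replace the estimates on partial sums by an energy inequality. This covers arbitrary spectral measures, and it lets us perturb the medium instead of the actuator.

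\subsection{The studied models}

Let $\XX$ be a separable Hilbert space over $\KK=\RR$ or $\CC$, let $A$ be skew-adjoint on $\XX$, and let $U(t)=e^{tA}$. The first model is
\begin{equation}\label{sys}
\dot M=AM+Bu,\qquad u(t)\in\KK^r .
\end{equation}
To include boundary controls, $B$ may take values in the dual $\XX_{-1}$ of $D(A)$. We call $B$ \emph{bounded} when it takes values in $\XX$. A \emph{trajectory} is a continuous $\XX$-valued function that satisfies Duhamel's formula in $\XX_{-1}$ for some $u\in L^1_{loc}$. A state is \emph{null controllable} if some trajectory starting from it tends to $0$ in $\XX$ as $t\to+\infty$. No bound is imposed on the control.

Put $\tilde B=(1+A)^{-1}B$. We say that $B$ is \emph{cyclic} if the vectors $U(t)\tilde B\xi$, with $t\in\RR$ and $\xi\in\KK^r$, span a dense subspace. For bounded $B$ one may replace $\tilde B$ by $B$ in this definition. If $y$ is orthogonal to these vectors, $\lr{M(t),U(t)y}$ is constant along trajectories, so cyclicity is necessary for stabilization. Spectral notions refer to the complexified space. The spectral projection of $-iA$ on a set $S\subset\RR$ is written $\Pi(S)$.

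The second model is the one proposed in \cite{BPR}:
\begin{equation}\label{ML2}
E_{tt}+P_{tt}=E_{xx},\qquad P_{tt}=p(x)^2(E-P),\qquad E(t,0)=u(t),\quad E(t,1)=v(t),
\end{equation}
where $x\in(0,1)$, the controls are real, and $p$ is measurable with $0<\wmin\le p\le\wmax$. With the magnetic field $H$ and $Q=P_t/p$, it reads $\dot M=\mathfrak A M$, where
\begin{equation}\label{ML}
M=(E,H,P,Q),\qquad \mathfrak AM=\big(H'-pQ,\ E',\ pQ,\ p(E-P)\big).
\end{equation}
The energy space is $\XX=L^2(0,1)^4$. The restriction $A$ of $\mathfrak A$ to $H^1_0\times H^1\times L^2\times L^2$ is skew-adjoint. With the lifting $D(u,v)=((1-x)u+xv,0,0,0)$, the system has the form \eqref{sys} with $r=2$ and
$$B=(\mathfrak A-A)D,\qquad B^*M=(-H(0),H(1)).$$

\subsection{Outline}

We call \eqref{sys} \emph{stabilizable} when the following problem has a solution for every $\eta>0$.
\medskip

\noindent{\bf Strong Stabilization Problem.} Find a continuous map $K:[0,+\infty)\to\mathcal L(\XX,\KK^r)$ with $\|K(t)\|\le\eta$ such that the closed loop $u=K(t)M$ has a unique trajectory from every initial time and state, and every such trajectory satisfies
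$$\|M(t)\|\le(1+\eta)\|M(s)\|\quad(t\ge s),\qquad \lim_{t\to+\infty}\|M(t)\|=0 .$$

Section~\ref{design} reduces this problem to an open-loop one (Proposition~\ref{Feedback}, proved in Appendix~\ref{AppA}) and constructs the controls. Section~\ref{main} contains the main results. Theorem~\ref{Generic} shows that a generic bounded $B$ is stabilizing as soon as a cyclic one exists, whatever the spectral type of $A$. Theorems~\ref{MLyes} and~\ref{MLno} give the $L\log L$ threshold for \eqref{ML2}. In particular, for the smooth profiles considered in \cite{BPR} the answer is negative, even for smooth initial data. Proposition~\ref{Static} shows that the time dependence of $K$ cannot be removed when $A$ has absolutely continuous spectrum. Section~\ref{conclusion} lists open questions.

\section{Control design}\label{design}

\subsection{From open loop to feedback}

\begin{prp}\label{Feedback}
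The following properties are equivalent.
\begin{itemize}
\item[(a)] System \eqref{sys} is stabilizable.
\item[(b)] Every state is null controllable.
\item[(c)] There are $C>0$ and a dense set of states $M_0$ such that, for every $\eps>0$, some trajectory on some interval $[0,T]$ satisfies $M(0)=M_0$, $\sup\|M\|\le C\|M_0\|+\eps$ and $\|M(T)\|\le\eps$.
\end{itemize}
Moreover, $(A,B)$ is stabilizable if $(A,\tilde B)$ is, and a real system is stabilizable if its complexification is.
\end{prp}

In the rest of this section, $\Sigma=(A,B)$ is therefore a complex system with bounded $B$.

\subsection{Heuristics}

A state produced by a past input $V$ can be cancelled by delayed copies of $V$. Adding copies with delays $N,2N,\dots$ multiplies $\hat V(\omega)$ by $\Phi(e^{-iN\omega})$, where $\Phi$ is analytic in the unit disc and $\Phi(0)=1$. Such a function can be small outside an arc of relative length $\sigma$, at the price of a size $e^{C/\sigma}$ on that arc. The large values leave no trace if the system hardly absorbs the corresponding frequencies. They do create a transient, but it is small if only one narrow band is treated at a time. So it should suffice to weaken the absorption by a factor $e^{-C/\sigma}$ on a set of measure about $\sigma$. This change is small in every class weaker than the logarithmic one.

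\subsection{The damped system}

Let $\mu=B^*\Pi(\cdot)B$, a positive matrix-valued measure. Let $\rho_\Sigma$ be the trace of the density of its absolutely continuous part, and put
$$k_\Sigma(t)=B^*U(t)B=\int e^{i\omega t}\,d\mu(\omega).$$
Systems with $r$ inputs are given the topology of convergence of $k_\Sigma$ in $L^1_{loc}$.

For $V\in L^2(\RR,\CC^r)$ vanishing near $-\infty$, let $M_V$ be the solution of
$$\dot M=AM+B(V-B^*M)$$
that vanishes near $-\infty$. It is a trajectory of \eqref{sys}. We set $n_\Sigma(V,t)=\|M_V(t)\|$. The Fourier transform is $\hat V(\omega)=(2\pi)^{-1/2}\int e^{-i\omega t}V(t)\,dt$.

\begin{lm}\label{Damped}
The seminorms $n_\Sigma(\cdot,t)$ extend to $L^2(\RR,\CC^r)$ and have the following properties.
\begin{itemize}
\item[(i)] $n_\Sigma(V,t)\le\|V\|_{L^2(-\infty,t)}$, and $n_\Sigma(V,t)\le n_\Sigma(V,s)+\|V\|_{L^2(s,t)}$ for $s\le t$.
\item[(ii)] For fixed $V$, $n_\Sigma(V,t)$ is continuous in $\Sigma$, locally uniformly in $t$.
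\item[(iii)] The limit $n_\Sigma(V,\infty)$ exists and is upper semicontinuous in $\Sigma$. There is a matrix function $\Delta_\Sigma$ such that
$$n_\Sigma(V,\infty)^2=\int\lr{\Delta_\Sigma\hat V,\hat V}\,d\omega,\qquad 0\le\Delta_\Sigma\le\min(1,2\pi\rho_\Sigma)\,\Id .$$
\end{itemize}
\end{lm}

\noindent\textbf{Proof:} Put $y=B^*M_V$ and $u=V-y$. Then
\begin{equation}\label{energy}
\frac{d}{dt}\|M_V\|^2=2\,\Re\lr{u,y}\le\tfrac12|V|^2 .
\end{equation}
This gives (i) and the extension, and it suffices to treat $V$ vanishing near $-\infty$. The function $u$ solves the Volterra equation $u(t)+\int_{-\infty}^tk_\Sigma(t-s)u(s)\,ds=V(t)$. Hence it depends continuously on $\Sigma$ in $L^2_{loc}$, and (ii) follows by integrating \eqref{energy}. By (i), the limit in (iii) exists and equals
$$\inf_t\big(n_\Sigma(V,t)+\|V\|_{L^2(t,\infty)}\big),$$
so it is upper semicontinuous.

The equality in \eqref{energy} also gives $\|y\|_{L^2}\le\|V\|_{L^2}$. The Laplace transform of $k_\Sigma$ is $F(z)=\int(z-i\omega)^{-1}d\mu(\omega)$. It has nonnegative real part for $\Re z>0$. It has boundary values almost everywhere, and $\Re F(i\omega)$ is $\pi$ times the density of $\mu$. We have $\hat y=F\hat u$ and $\hat V=(\Id+F)\hat u$. Plancherel's theorem gives the formula in (iii) with
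$$\Delta_\Sigma=2(\Id+F^*)^{-1}(\Re F)(\Id+F)^{-1}.$$
The bounds follow from $\|(\Id+F)^{-1}\|\le1$ and $2\Re\lr{\xi,F\xi}\le\frac12|\xi+F\xi|^2$. $\hfill\Box$
\medskip

Fix a countable dense subset $\mathcal V$ of $L^2((-\infty,0),\CC^r)$ made of nonzero compactly supported functions, extended by zero for $t>0$. For $V\in\mathcal V$ and $\eps>0$, let $\mathcal G(V,\eps)$ be the set of systems for which there are $T>0$ and $W\in L^2((0,T),\CC^r)$ with
$$n_\Sigma(V+W,t)<n_\Sigma(V,0)+\eps\quad(0\le t\le T),\qquad n_\Sigma(V+W,T)<\eps .$$
This set is open by Lemma~\ref{Damped}(ii).

\begin{lm}\label{Criterion}
If $B$ is cyclic and $\Sigma\in\mathcal G(V,1/l)$ for all $V\in\mathcal V$ and all integers $l\ge1$, then $\Sigma$ is stabilizable.
\end{lm}

\noindent\textbf{Proof:} The states $M_V(0)$, $V\in\mathcal V$, satisfy the estimates of Proposition~\ref{Feedback}(c) with $C=1$. So do the states $U(-\tau)M_V(0)$, $\tau\ge0$, since one can first wait for a time $\tau$ with zero control. A trajectory starting from rest with an $L^2$ control $u$ is of the form $M_V$, with $V=u+B^*M$. Hence the closure of $\{M_V(0):V\in\mathcal V\}$ contains every finite sum $\sum U(t_j)B\xi_j$ with $t_j\ge0$. By cyclicity, the states $U(-\tau)M_V(0)$ are dense. $\hfill\Box$

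\subsection{Masking a small set of frequencies}

A \emph{mask} is an even measurable function $m:\RR\to[0,2]$. Masks carry the weak-$*$ topology of $L^\infty$. Consider systems $\Sigma_m$, defined for $m$ in an open neighborhood $\mathcal O$ of the mask $1$, such that:
\begin{itemize}
\item[(H1)] the map $m\mapsto\Sigma_m$ is continuous;
\item[(H2)] there is $\alpha>0$ and, for each $R>0$, there is $C_R>0$ such that
$$\int_{\{|\omega|\le R,\ m(\omega)\le\vartheta\}}\min(1,\rho_{\Sigma_m})\,d\omega\le C_R\,\vartheta^\alpha\qquad(m\in\mathcal O,\ 0<\vartheta<1).$$
\end{itemize}

\begin{prp}\label{Mask}
Assume (H1) and (H2). Let $V\in\mathcal V$ and $\eps>0$. There are $R,C>0$ such that, for every $\sigma\in(0,1/2]$, some $m\in\mathcal O$ satisfies $\Sigma_m\in\mathcal G(V,\eps)$ and
\begin{equation}\label{maskbounds}
e^{-C/\sigma}\le m\le1+2\sigma,\qquad m=1\text{ for }|\omega|>R,\qquad|\{m<1\}|\le3R\sigma .
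\end{equation}
\end{prp}

\noindent\textbf{Proof:} We write $n_m$ for $n_{\Sigma_m}$.
\medskip

\noindent\textbf{First step:} We choose the parameters. Let $\kappa=\eps/7$, and take $\beta\in(0,1)$ with $\beta\|V\|_{L^2}\le\kappa$. Take $R$ such that the function $V_\infty$ defined by $\hat V_\infty=1_{|\omega|\ge R}\hat V$ has norm at most $\kappa$. These choices do not depend on $\sigma$.

Let $\Gamma=\{e^{i\theta}:|\theta|<\pi\sigma\}$ and $\Theta=\beta^{-(1-\sigma)/\sigma}>1$. There is an outer function $\Phi$ on the unit disc with
$$|\Phi|=\Theta\text{ on }\Gamma,\qquad|\Phi|=\beta\text{ on the rest of the circle},\qquad\Phi(0)=1,$$
because the prescribed logarithm has mean zero. Since $V$ has compact support, $\hat V$ is bounded. Put $S=\lceil2R\Theta^2\|\hat V\|_\infty^2/\kappa^2\rceil$ and, for $1\le j\le S$,
$$J_j=\{(j-1)R/S\le|\omega|<jR/S\},\qquad\hat V_j=1_{J_j}\hat V .$$
Then $\Theta\|V_j\|_{L^2}\le\kappa$. Let $\vartheta$ be the largest number in $(0,1/2]$ such that
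\begin{equation}\label{theta}
2\pi C_R\,\vartheta^\alpha\,\Theta^2\|\hat V\|_\infty^2\le\frac{\kappa^2}{S+1}.
\end{equation}
Then $\vartheta^\alpha\ge c\,\Theta^{-4}$ with $c>0$ independent of $\sigma$. Hence $\vartheta\ge e^{-C/\sigma}$ with $C$ independent of $\sigma$.

For $N>0$, let $V_j^N$ have Fourier transform $\Phi(e^{-iN\omega})\hat V_j$, and put $D_j^N=V_j^N-V_j$. Then $\|D_j^N\|_{L^2}\le2\kappa$. The function $(\Phi(\zeta)-1)/\zeta$ is analytic and bounded by $\Theta+1$. So $D_j^N$ is the image of $V_j(\cdot-N)$ under a causal operator of norm at most $\Theta+1$. For every fixed $t$, it follows that
\begin{equation}\label{late}
\|D_j^N\|_{L^2(-\infty,t)}\le(\Theta+1)\|V_j\|_{L^2(-\infty,t-N)}\longrightarrow0\qquad(N\to\infty).
\end{equation}

\noindent\textbf{Second step:} We treat the bands one at a time. We construct delays $N_j$, masks $m_j\in\mathcal O$ and times $0=t_0<t_1<\dots<t_S$, starting from $m_0=1$. With the notation
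$$D_j=D_j^{N_j},\qquad Z_j=\sum_{1\le i\le j}V_i^{N_i},\qquad Y_j=V+\sum_{1\le i\le j}D_i,$$
we require
\begin{align}
&n_{m_j}(Z_j,\infty)^2<\beta^2\sum_{1\le i\le j}\|V_i\|_{L^2}^2+\frac{j+1}{S+1}\,\kappa^2,\label{I1}\\
&n_{m_j}(Y_i,t_i)<n_{m_j}(V,0)+2\kappa,\qquad\|Y_i\|_{L^2(t_i,\infty)}<\kappa\qquad(0\le i\le j),\label{I2}\\
&\|D_i\|_{L^2(-\infty,t_{i-1})}<\kappa/S\qquad(1\le i\le j).\label{I3}
\end{align}
These hold for $j=0$. Assume that they hold for $j-1$. Given $N$, let $m_j=m_{j-1}$ outside $J_j$. On $J_j$, let $m_j=\vartheta$ where $e^{-iN\omega}\in\Gamma$, and $m_j=(1-\sigma\vartheta)/(1-\sigma)$ elsewhere. This is an even periodic function of $N\omega$ with mean $1$, and $m_{j-1}=1$ on $J_j$. Therefore $m_j\to m_{j-1}$ weakly-$*$ as $N\to\infty$.

By (H1), Lemma~\ref{Damped} and \eqref{late}, we can fix $N=N_j$ so large that:
\begin{itemize}
\item $m_j\in\mathcal O$ and $|J_j\cap\{m_j=\vartheta\}|\le\frac32\sigma|J_j|$;
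\item the strict inequalities \eqref{I1} and \eqref{I2} of rank $j-1$ remain true for the mask $m_j$;
\item \eqref{I3} holds for $i=j$.
\end{itemize}
Lemma~\ref{Damped}(iii), (H2) and \eqref{theta} give
$$n_{m_j}(V_j^{N_j},\infty)^2\le\beta^2\|V_j\|_{L^2}^2+\frac{\kappa^2}{S+1}.$$
The Fourier transforms of $Z_{j-1}$ and $V_j^{N_j}$ are carried by disjoint sets. So the squares add, and \eqref{I1} holds at rank $j$. In particular $n_{m_j}(Z_j,\infty)<2\kappa$.

The Fourier transform of $Y_j-Z_j$ is $\hat V$ multiplied by an indicator function. Hence
$$n_{m_j}(Y_j-Z_j,\infty)\le n_{m_j}(V,\infty)\le n_{m_j}(V,0),$$
and \eqref{I2} holds for $i=j$ once $t_j$ is large. At the last rank $Y_S-Z_S=V_\infty$, so we may also require $n_{m_S}(Y_S,t_S)<3\kappa$.
\medskip

\noindent\textbf{Third step:} We conclude. The mask $m=m_S$ satisfies \eqref{maskbounds}. For $t\in[t_j,t_{j+1}]$, write $Y_S=Y_j+D_{j+1}+\sum_{i\ge j+2}D_i$. Lemma~\ref{Damped}(i), \eqref{I2} and \eqref{I3} give
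$$n_m(Y_S,t)<\big(n_m(V,0)+3\kappa\big)+2\kappa+\kappa .$$
Take $T=t_S$ and $W=1_{(0,T)}Y_S$. By \eqref{I3}, $\|V+W-Y_S\|_{L^2(-\infty,T)}<\kappa$. Thus $n_m(V+W,t)<n_m(V,0)+7\kappa$ on $[0,T]$, and $n_m(V+W,T)<4\kappa$. $\hfill\Box$

\section{Main results}\label{main}

\subsection{Stabilization with generic actuators}

\begin{theom}\label{Generic}
Let $A$ be skew-adjoint on a separable real or complex Hilbert space $\XX$. Assume that some $B_0\in\mathcal L(\KK^r,\XX)$ is cyclic. Then the operators $B\in\mathcal L(\KK^r,\XX)$ for which \eqref{sys} is stabilizable contain a dense $G_\delta$ set.
\end{theom}

When $\KK=\CC$, the assumption says that $A$ has spectral multiplicity at most $r$. The least number of inputs needed for strong stabilization is thus the spectral multiplicity.
\medskip

\noindent\textbf{Proof:} By Lemma~\ref{Criterion}, Proposition~\ref{Feedback} and Baire's theorem, two facts suffice.
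\medskip

\noindent\textbf{First step:} The cyclic operators form a dense $G_\delta$ set. The distance from a fixed vector to the span of the $U(t)B\xi$ is upper semicontinuous in $B$, which gives the $G_\delta$ property. Represent $A$ as multiplication by $i\omega$ on a direct integral $\int^\oplus\XX(\omega)\,d\nu(\omega)$. Then $B$ is cyclic if and only if $B(\omega):\CC^r\to\XX(\omega)$ is onto for $\nu$-almost every $\omega$. For any $B$ and almost every $\omega$, the map $B(\omega)+sB_0(\omega)$ is onto for all but finitely many real $s$. By Fubini's theorem, $B+sB_0$ is cyclic for Lebesgue-almost every $s$.
\medskip

\noindent\textbf{Second step:} The set of $B$ such that $(A,B)\in\mathcal G(V,\eps)$ is open and dense. It is open because $k_\Sigma$ depends continuously on $B$. Let $\Pi_{ac}$ be the projection on the absolutely continuous subspace. Given $B$, put
$$B_m=(\Id-\Pi_{ac})B+\sqrt m\,(-iA)\,\Pi_{ac}B,$$
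where $\sqrt m\,(-iA)$ is defined by functional calculus on that subspace. This operator is real when the system is, because $m$ is even. Its measure is $\mu_{sing}+m\mu_{ac}$. Hence $\Sigma_m=(A,B_m)$ satisfies (H1), and (H2) with $\alpha=1$. For the masks of Proposition~\ref{Mask}, $m\to1$ in measure as $\sigma\to0$. Therefore
$$\|B_m-B\|^2\le\int(\sqrt m-1)^2\rho_{\Sigma_1}\,d\omega\longrightarrow0.\eqno\Box$$

For example, the equations $y_t+y_x=b(x)u(t)$ and $y_t+y_{xxx}=b(x)u(t)$ on the whole line are stabilizable in $L^2(\RR)$ for a generic $b\in L^2(\RR)$. So is the ensemble $\dot Z=i\omega Z+b(\omega)u$ in $L^2(\wmin,\wmax)$, for a generic $b$ in that space.

\subsection{Boundary stabilization of the Maxwell-Lorentz model}

Here the actuators are imposed and the medium varies. Fix $0<\wmin<\wmax$ and $0<c<\wmax-\wmin$. Let $\psi:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and unbounded. Let $\mathcal P_\psi$ be the set of absolutely continuous bijections $p:[0,1]\to[\wmin,\wmax]$ such that
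$$p'\ge c\ \text{ a.e.},\qquad\int_0^1p'\,\psi(p')\,dx<\infty .$$
We describe $p$ by the density of resonance frequencies $w=(p^{-1})'$. The conditions become
$$0<w\le1/c\ \text{ a.e.},\qquad\int_{\wmin}^{\wmax}w\,d\omega=1,\qquad\int_{\wmin}^{\wmax}\psi(1/w)\,d\omega<\infty .$$
The distance $\|w_1-w_2\|_{L^1}+\|\psi(1/w_1)-\psi(1/w_2)\|_{L^1}$ makes $\mathcal P_\psi$ complete; a limit density is positive almost everywhere because $\psi$ is unbounded. Convergence in $\mathcal P_\psi$ implies uniform convergence of the profiles. Put $\II=[-\wmax,-\wmin]\cup[\wmin,\wmax]$.

\begin{theom}\label{MLyes}
Assume that $\psi(s)=o(\log s)$ as $s\to\infty$. The profiles $p\in\mathcal P_\psi$ for which \eqref{ML} is stabilizable by the two boundary controls contain a dense $G_\delta$ set. For every $p\in\mathcal P_\psi$, the absolutely continuous part of $A$ is unitarily equivalent to multiplication by $i\omega$ on $L^2(\II)$.
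\end{theom}

The stabilizable media of Theorem~\ref{MLyes} thus have the same absolutely continuous spectrum as the smooth ones. The proof uses two lemmas, established in Appendix~\ref{AppB}.

\begin{lm}\label{Cyclic}
If $p$ is continuous and strictly increasing, then $B$ is cyclic.
\end{lm}

To any probability density $w$ on $(\wmin,\wmax)$, possibly vanishing on some set, we associate the profile $p_w(x)=\inf\{\omega:\int_{\wmin}^\omega w\ge x\}$. It maps Lebesgue measure to $w\,d\omega$. Let $\Sigma[w]$ be the corresponding system $(A,\tilde B)$.

\begin{lm}\label{Density}
The absolutely continuous part of $A$ is unitarily equivalent to multiplication by $i\omega$ on $L^2(\{\omega\in\II:w(|\omega|)>0\})$. Moreover, there is a function $\varphi\ge0$ such that
$$\rho_{\Sigma[w]}(\omega)\le C\,(1+\varphi(\omega))^2\,w(|\omega|)\ \text{ a.e. on }\II,\qquad\int_\II\varphi^{3/4}\,d\omega\le C,$$
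where $C$ depends only on $\wmin$ and $\wmax$.
\end{lm}

\noindent\textbf{Proof of Theorem~\ref{MLyes}:} The last assertion is contained in Lemma~\ref{Density}. By Lemmas~\ref{Criterion} and~\ref{Cyclic}, Proposition~\ref{Feedback} and Baire's theorem, it remains to show that $\{w:\Sigma[w]\in\mathcal G(V,\eps)\}$ is open and dense in $\mathcal P_\psi$.
\medskip

\noindent\textbf{First step:} The set is open. If $w_j\rightharpoonup w$ weakly in $L^1$, then $p_{w_j}\to p_w$ almost everywhere. The profile enters $A$ only through a bounded multiplication operator, which then converges strongly. So the groups and the resolvents converge strongly. Since
\begin{equation}\label{Btilde}
\tilde B=(1+A)^{-1}(1+\mathfrak A)D-D,
\end{equation}
the operators $\tilde B$ converge as well. Hence $\Sigma[w_j]\to\Sigma[w]$.
\medskip

\noindent\textbf{Second step:} The set is dense. Replacing $w$ by $(1-s)w+s/(\wmax-\wmin)$ with small $s>0$, and using dominated convergence, we may assume $0<\inf w\le\sup w<1/c$. Put
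$$\mathcal O=\Big\{m:\int mw>\tfrac12\Big\},\qquad w_m=\frac{mw}{\int mw},\qquad\Sigma_m=\Sigma[w_m].$$
The first step gives (H1). Where $m\le\vartheta$ we have $w_m\le2\vartheta/c$. Since $\min(1,\rho)\le\rho^{3/8}$, and $\rho_{\Sigma_m}=0$ outside $\II$, Lemma~\ref{Density} gives (H2) with $\alpha=3/8$.

Let $m$ be given by Proposition~\ref{Mask}, and let $\sigma\to0$. Then $\int mw\to1$, so that $0<w_m\le1/c$ for small $\sigma$. On $\{m\ge1\}$, the functions $w_m-w$ and $\psi(1/w_m)-\psi(1/w)$ tend to $0$ uniformly. The remaining set has measure at most $3R\sigma$. On it, $w$, $w_m$ and $\psi(1/w)$ are bounded, and
$$\psi(1/w_m)\le\psi(C'e^{C/\sigma})=o(1/\sigma).$$
Therefore $w_m\to w$ in $\mathcal P_\psi$, and $\Sigma[w_m]\in\mathcal G(V,\eps)$. $\hfill\Box$

\subsection{Obstructions to stabilization}

The condition $\psi=o(\log)$ cannot be replaced by $\psi=O(\log)$. The next theorem needs no assumption on $p$ outside a subinterval, beyond the bounds $\wmin\le p\le\wmax$.

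\begin{theom}\label{MLno}
Consider \eqref{ML}, and let $\Lambda\subset(0,1)$ be a compact interval of positive length.
\begin{itemize}
\item[(i)] If $p$ is absolutely continuous on $\Lambda$, with $p'\ge c>0$ there and $\int_\Lambda p'\log p'\,dx<\infty$, then the null controllable states form a meagre subset of $\XX$.
\item[(ii)] If $p$ is $C^\infty$ on $\Lambda$ and $p'$ does not vanish there, then the null controllable states are also meagre in the Fr\'echet space of $C^\infty$ states supported in $\Lambda$.
\end{itemize}
\end{theom}

By the reflection $x\mapsto1-x$, part (i) applies to every nonconstant $C^1$ profile. It excludes all controllers, including nonlinear, dynamic and time-varying ones.

The proof is given in Appendix~\ref{AppC}. It constructs approximate free solutions that the controls do not see, and applies the following lemma to the complexified system.

\begin{lm}\label{Test}
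Let $y\in C^1([1,\infty),\XX)\cap C^0([1,\infty),D(A))$ satisfy $B^*y\equiv0$ and
$$\delta_y(N):=\int_N^\infty\|\dot y-Ay\|\,dt<\infty .$$
Every trajectory that tends to $0$ satisfies $|\lr{M(0),y(N)}|\le\delta_y(N)\sup_t\|M(t)\|$ for all $N\ge1$. If $\|y(t)\|$ does not tend to $0$, the null controllable states are meagre.
\end{lm}

\noindent\textbf{Proof:} The function $U(-t)y(t)$ has an integrable derivative, so $y$ is bounded. As $B^*y=0$,
$$\frac{d}{dt}\lr{M(t),y(N+t)}=\lr{M(t),(\dot y-Ay)(N+t)},$$
and integration over $(0,\infty)$ gives the inequality. If $\|y\|\not\to0$, the functionals $\lr{\cdot,y(N)}/(\delta_y(N)+1/N)$ are unbounded in norm, but bounded at each null controllable state. The Banach-Steinhaus theorem concludes. $\hfill\Box$

\begin{rmq}
Theorem~\ref{Generic} does not extend to all cyclic $B$. For the linearized Bloch equation $\dot Z=i\omega Z+u$ in $L^2(\wmin,\wmax)$, apply Lemma~\ref{Test} to $\chi(\omega)e^{i\omega t}$ minus its mean value, where $0\ne\chi\in C^\infty_c(\wmin,\wmax)$. The null controllable states are meagre.
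\end{rmq}

Finally, the stabilizing laws above have to depend on time. For dissipative feedbacks, this is a familiar consequence of trace class scattering theory.

\begin{prp}\label{Static}
Assume that $A$ has a nonzero absolutely continuous part. Then no constant feedback $K\in\mathcal L(\XX,\KK^r)$ drives every state to $0$. Moreover, some state cannot be driven to $0$ by any control in $L^2(0,\infty)$.
\end{prp}

\noindent\textbf{Proof:} We may take $\KK=\CC$. Suppose that one assertion fails. Then every state is driven to $0$ by a control whose Laplace transform $\hat u$ is of bounded type, that is, a quotient of bounded analytic functions on $\Re z>0$. This is clear for $L^2$ controls. For a constant feedback,
$$\big(\Id-K(z-A)^{-1}B\big)\hat u(z)=K(z-A)^{-1}M_0 .$$
The entries are Cauchy transforms of measures, hence of bounded type, and the determinant tends to $1$ as $z\to+\infty$.

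Write the absolutely continuous subspace as $\int^\oplus\XX(\omega)\,d\omega$. The Abel mean $\eps\int_0^\infty e^{-\eps t}U(-t)M(t)\,dt$ tends to $0$ with $\eps$. Its component at $\omega$ is $M_0(\omega)+B(\omega)\hat u(\eps+i\omega)$. Functions of bounded type have boundary values, so
\begin{equation}\label{fibre}
M_0(\omega)=-B(\omega)\hat u(i\omega)\quad\text{a.e.}
\end{equation}
Apply this to the $r$ columns of $(1-A)^{-1}B$. We obtain a square matrix $\Psi$ of bounded type with $B(\omega)\big(\Id+(1-i\omega)\Psi(i\omega)\big)=0$ a.e. The function $\det(\Id+(1-z)\Psi(z))$ is of bounded type and equals $1$ at $z=1$. Its boundary values are thus nonzero almost everywhere. Hence $B(\omega)=0$ a.e., and \eqref{fibre} says that no state has an absolutely continuous component. This is a contradiction. $\hfill\Box$

\section{Conclusion}\label{conclusion}

Absolutely continuous spectrum does not by itself prevent strong stabilization. With generic bounded actuators and time-varying feedback, it requires no input beyond those needed for cyclicity. For the Maxwell-Lorentz model with $p'\ge c>0$, the boundary controls fail as soon as $p'\log p'$ is integrable on some interval, and they succeed generically in every class $\mathcal P_\psi$ with $\psi=o(\log)$.

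The feedbacks use the whole state and an exact model, and the stabilizable profiles are necessarily irregular. Several questions remain. Can stabilizability be characterized by an explicit condition on the measure $\mu$? Is one boundary control enough in Theorem~\ref{MLyes}? Which convergence rates are possible for smooth data?

\appendix

\section{Proof of Proposition~\ref{Feedback}}\label{AppA}

Clearly (a) implies (b). Assume (b). Let $\mathcal Z_l$ be the set of initial states of trajectories that tend to $0$ and are bounded by $l$. These sets are convex and symmetric, and they cover $\XX$. By Baire's theorem, the closure of one of them contains a ball centered at $0$. Two trajectories with the same control stay at constant distance, so (c) follows by scaling. For the same reason, (c) extends from a dense set to all states.

We now prove that (c) implies (a). Restricting the inputs to $(\ker B)^\perp$, we may assume that $B$ is injective. Choose $L\in\mathcal L(\XX_{-1},\KK^r)$ with $LB=\Id$. Put $C_1=C+2$.
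\medskip

\noindent\textbf{First step:} Let $\|f\|=1$ and $\eps\in(0,1)$. We find $C(f,\eps)$ with the following property. For every $\tau\ge0$, there are $\tau'\ge\tau+1$ and $v\in C_c^\infty(\tau,\tau')$ such that $\gamma(t)=\int_\tau^tU(-s)Bv(s)\,ds$ is continuous in $\XX$ and
\begin{equation}\label{wave}
|v|\le C(f,\eps),\qquad\|\gamma\|\le C_1,\qquad\|f+\gamma(\tau')\|\le2\eps .
\end{equation}
Take a smooth probability density $\phi$, supported in $(-\frac12,\frac12)$, such that $f_\phi=\int\phi(s)U(-s)f\,ds$ is within $\eps$ of $f$. Use (c) from the state $U(\tau+1)f$ at time $\tau+1$. Extend this trajectory $M$ to $\RR$ with zero control, and put $v=\phi*u$. Then
$$v=L(\phi'*M)-LA(\phi*M),\qquad U(-t)(\phi*M)(t)=f_\phi+\gamma(t).$$
Since $\|M\|\le C+1$ and $L$, $LA$ are bounded on $\XX$, this gives \eqref{wave} for large $\tau'$.
\medskip

\noindent\textbf{Second step:} We turn $v$ into a feedback. Let $f\in D(A)$ and $\nu\ge2C_1$. On $[\tau,\tau']$, define
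$$K(t)M=\frac{\lr{M,U(t)f}}{\nu+\lr{\gamma(t),f}}\;v(t).$$
This map is continuous, vanishes near $\tau$ and $\tau'$, and has norm at most $2C(f,\eps)/\nu$. Along any closed-loop trajectory, differentiation shows that the fraction above is constant. So the closed loop has the unique solution
$$U(-t)M(t)=G(t)G(s)^{-1}U(-s)M(s),\qquad G(t)=\Id+\nu^{-1}\lr{\cdot,f}\gamma(t).$$
We have $\|G(t)^{\pm1}\|\le1+2C_1/\nu$. By \eqref{wave}, $G(\tau')$ is within $2\eps/\nu$ of the contraction $\Id-\nu^{-1}\lr{\cdot,f}f$.
\medskip

\noindent\textbf{Third step:} We concatenate these feedbacks. Choose $\delta\in(0,1)$ with $(1+\delta)^2e^\delta\le1+\eta$, and $\eps_k>0$ with $\sum2\eps_k\le\delta$. Let $(f_k)$ run infinitely many times through each vector of an orthonormal basis contained in $D(A)$. Choose integers
$$\nu_k\ge\max\big(2C_1/\delta,\ 2C(f_k,\eps_k)/\eta\big).$$
Round $k$ consists of $\nu_k$ consecutive applications of the second step with $(f_k,\eps_k,\nu_k)$. Each lasts at least one time unit, so $K$ is defined on $[0,\infty)$, and $\|K\|\le\eta$. Any product of consecutive complete steps has norm at most $e^\delta$. Hence $\|M(t)\|\le(1+\delta)^2e^\delta\|M(s)\|$ for $t\ge s$.

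The product of the steps from round $k$ up to any later step differs from the product of the corresponding contractions by at most $\exp(\sum_{l\ge k}2\eps_l)-1$. The latter product is diagonal in the basis, and round $l$ multiplies $f_l$ by $(1-1/\nu_l)^{\nu_l}\le1/e$. It therefore tends strongly to $0$. Since $k$ is arbitrary, $M(t)\to0$. This proves (a).
\medskip

\noindent\textbf{Fourth step:} We prove the last assertions through (b). For a real system, take real parts of complex trajectories. Next, let $\tilde M\to0$ be a trajectory of $(A,\tilde B)$ with control $\tilde u$, where $B$ is again injective. Solve $\dot u+u=\tilde u$ with $u(0)=0$. Then $M=\tilde M-\tilde Bu$ is a trajectory of $(A,B)$ with control $u$ and the same initial state. Choose $\tilde L\in\mathcal L(\XX_{-1},\KK^r)$ with $\tilde L\tilde B=\Id$. The function $d=u-\tilde L\tilde M$ satisfies $\dot d+d=-\tilde L(1+A)\tilde M\to0$. Hence $d$, $u$ and $M$ tend to $0$. $\hfill\Box$

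\section{Proofs of Lemmas~\ref{Cyclic} and~\ref{Density}}\label{AppB}

We work in the complexified space and write $E[y],H[y],P[y],Q[y]$ for the components of $y$. For $y\in D(A^2)$, \eqref{ML} gives
\begin{equation}\label{comp}
E[y]'=H[Ay],\qquad H[y]'=E[Ay]+pQ[y],\qquad p^2Q[y]+Q[A^2y]=pE[Ay].
\end{equation}

\noindent\textbf{Proof of Lemma~\ref{Cyclic}:} Let $\mathcal N$ be the orthogonal complement of the vectors $U(t)\tilde B\xi$. It reduces $A$. Given $h>0$, split it into the spectral subspaces $\mathcal N_k$, $k\ge0$, on which $-A^2\in[2kh,2(k+1)h)$. Put $\lambda_k=(2k+1)h$. For $y\in\mathcal N_k$ we have $B^*y=\tilde B^*(1-A)y=0$. So $E[y]$ and $H[y]$ both vanish at $0$ and at $1$.
\medskip

\noindent\textbf{First step:} For $y\in\mathcal N_k$, the function $E[y]$ vanishes outside the interval $\Lambda_k=\{x:|p(x)^2-\lambda_k|\le2h\}$. Indeed, let $\theta(x)$ and $\varpi(x)$ be the suprema of $|E[y](x)|+|H[y](x)|$ and of $\|Q[y]\|_{L^2(0,x)}$ over the unit ball of $\mathcal N_k$. They are bounded functions, because $A$ is bounded on $\mathcal N_k$. By \eqref{comp},
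$$(p^2-\lambda_k)Q[y]=Q[(-A^2-\lambda_k)y]+pE[Ay].$$
If $p^2<\lambda_k-2h$ on $(0,x)$, this yields $2h\varpi(x)\le h\varpi(x)+C\|\theta\|_{L^2(0,x)}$. The first two identities of \eqref{comp} then give $\theta(x)\le C'\|\theta\|_{L^2(0,x)}$. By Gronwall's lemma, $\theta=0$ to the left of $\Lambda_k$. The same argument from $x=1$ treats the right side.
\medskip

\noindent\textbf{Second step:} We let $h\to0$. Since $p^{-1}$ is uniformly continuous, $\ell(h)=\sup_k|\Lambda_k|$ tends to $0$. For $y\in\mathcal N_k$, Poincar\'e's inequality gives $\|E[y]\|\le\ell(h)\|Ay\|$. Each $x$ lies in at most three of the $\Lambda_k$. Hence $\|E[y]\|^2\le3\ell(h)^2\|Ay\|^2$ for all $y\in\mathcal N\cap D(A)$, and so $E[y]=0$ on $\mathcal N$.

Now let $y\in\mathcal N_k$. Then $H[Ay]=E[y]'=0$, and $pQ[Ay]=H[Ay]'-E[A^2y]=0$. As $Q[Ay]=-pP[y]$, we get $P[y]=0$ on $\mathcal N_k$. It follows that $pQ[y]=P[Ay]=0$ and $H[y]'=0$. Since $H[y](0)=0$, we conclude that $y=0$. $\hfill\Box$
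\bigskip

\noindent\textbf{Proof of Lemma~\ref{Density}:} Let $I$ be a bounded interval. By \eqref{comp}, the map $y\mapsto E[\Pi(I)y]$ is bounded from $\XX$ to $H^2\cap H^1_0$, with a norm depending only on $I$ and $\wmax$.
\medskip

\noindent\textbf{First step:} We identify the absolutely continuous part. Let $A_0M=(H',E',pQ,-pP)$ on $D(A)$, with spectral projections $\Pi_0$. The $H^2$ bound also holds for $\Pi_0(I)$. The embedding of $H^2(0,1)$ in $L^2(0,1)$ is trace class. Thus $\pi_E\Pi(I)$ and $\pi_E\Pi_0(I)$ are trace class, where $\pi_E$ projects on the first component. The bounded operator $A_1=A-A_0$ satisfies $A_1=\pi_EA_1+A_1\pi_E$. Hence $\Pi(I)A_1\Pi_0(I)$ is trace class for every $I$.

By Birman's theorem \cite[Theorem XI.10]{RS}, two self-adjoint operators with the same domain and with this property have unitarily equivalent absolutely continuous parts. Now $A_0$ is the direct sum of an operator with compact resolvent and of the multiplications by $\pm ip$ on $L^2(0,1)$. Since $p$ is injective and maps Lebesgue measure to $w\,d\omega$, the first assertion follows.
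\medskip

\noindent\textbf{Second step:} We bound the density in terms of the field. Let $f=(f_1,f_2,f_3,f_4)$ be one of the two columns of $\tilde B$. By \eqref{Btilde}, $\|f\|\le C$ and $(1+\mathfrak A)f=0$. Thus $f_1'=-f_2$, $f_4=-pf_1/(1+p^2)$ and $f_3=-pf_4$, so $f_1,f_3,f_4$ are bounded in $L^\infty$.

For $z=\eps+i\omega$, with $\omega\in\II$ and $0<\eps<1$, let $(E,H,P,Q)=(z-A)^{-1}f$. Then
$$(z^2+p^2)P=zf_3+pf_4+p^2E,\qquad(z^2+p^2)Q=zf_4-pf_3+zpE,$$
and $|z^2+p^2|^2\ge\wmin^2\big(\eps^2+(|\omega|-p)^2\big)$. Also $H'=zE+pQ-f_1$ and $z\int_0^1H=\int_0^1f_2$, which give $\|H\|\le C(1+\|E\|+\|Q\|)$. Therefore
$$\eps\|(z-A)^{-1}f\|^2\le C(1+\|E\|_\infty)^2\Big(\eps+\int\frac{\eps\,w(s)\,ds}{\eps^2+(|\omega|-s)^2}\Big).$$
As $\eps\to0$, for almost every $\omega$, the last integral tends to $\pi w(|\omega|)$. The left side tends to $\pi$ times the density of the spectral measure of $f$. So this density is at most $C(1+\varphi_f)^2w(|\omega|)$ wherever $\varphi_f(\omega):=\liminf_{\eps\to0}\|E\|_\infty$ is finite.
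\medskip

\noindent\textbf{Third step:} We bound $\varphi_f$. Take $I=[-2\wmax,2\wmax]$. The vector $(z-A)^{-1}(\Id-\Pi(I))f$ is bounded in $D(A)$, so it contributes a bounded amount to $\|E\|_\infty$. Put $s_n=(\sqrt2\sin n\pi x,0,0,0)$. The $H^2\cap H^1_0$ bound gives $\|\Pi(I)s_n\|\le Cn^{-2}$. The $n$-th sine coefficient of the remaining part of $E$ is
$$E_n(z)=\int_I\frac{d\nu_n(s)}{z-is},\qquad\nu_n=\lr{\Pi(\cdot)f,s_n},\qquad|\nu_n|(I)\le Cn^{-2}.$$
Kolmogorov's weak type inequality for the Hilbert transform \cite[Chapter III]{Garnett} gives, uniformly in $\eps$,
$$\int_\II|E_n(\eps+i\omega)|^{3/4}\,d\omega\le C\,|\nu_n|(I)^{3/4}\le Cn^{-3/2}.$$
Since $\|E\|_\infty^{3/4}\le C+C\sum_n|E_n|^{3/4}$, Fatou's lemma yields $\int_\II\varphi_f^{3/4}\le C$. Take for $\varphi$ the sum of the two functions $\varphi_f$. $\hfill\Box$

\section{Proof of Theorem~\ref{MLno}}\label{AppC}

\noindent\textbf{Proof of (i):} Let $J=p(\Lambda)$, let $q:J\to\Lambda$ be the inverse of $p$, and let $w=q'$. The function $q$ is Lipschitz, and $\int_J\log(1/w)\,d\omega=\int_\Lambda p'\log p'\,dx$ is finite. So there is a bounded outer function $O$ on the upper half-plane with $|O|=\min(1,w)$ on $J$ and $|O|=1$ on $\RR\setminus J$.
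\medskip

\noindent\textbf{First step:} We show that the factor $O$ preserves one-sided decay, a classical device (compare \cite{Khr}). For a compactly supported $h\in H^1(\RR)$, put $I_h(t)=\int hO\,e^{it\omega}\,d\omega$. The Fourier spectrum of $O$ lies in $[0,\infty)$. So for $t\ge N$, $I_h(t)$ depends only on the part of $h$ with spectrum in $(-\infty,-N]$. As $|O|\le1$, Plancherel's theorem gives
\begin{equation}\label{tail}
\|I_h\|_{L^2(N,\infty)}\le CN^{-1}\|h'\|_{L^2}.
\end{equation}

\noindent\textbf{Second step:} We build the test function. Take a nonzero $\chi\in C_c^\infty$ supported in the interior of $J$, and define
$$Q=1_\Lambda\frac{p'}{p}\,\chi(p)\,O(p)\,e^{itp},\qquad P=-iQ,\qquad H=\int_0^xpQ,\qquad E=\int_0^xH_t .$$
The function $Q$ is bounded, because $p'|O(p)|\le1$, and its norm is a positive constant. Let
$$y(t)=\big(E-xE(t,1),\ H-xH(t,1),\ P,\ Q\big).$$
Its first two components vanish at both ends, so $y(t)\in D(A)$ and $B^*y=0$. The regularity required in Lemma~\ref{Test} is clear. With $\tilde E=E-xE(t,1)$, one computes
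$$\dot y-Ay=\big(\tilde E_t+H(t,1),\ E(t,1)-xH_t(t,1),\ 0,\ -p\tilde E\big).$$
The change of variable $\omega=p(x')$ gives
$$H(t,1)=I_\chi(t),\qquad E(t,x)=I_{h_x}(t),\qquad h_x(\omega)=i\omega\,\chi(\omega)\,(x-q(\omega))_+ .$$
A time derivative multiplies $\chi$ or $h_x$ by $i\omega$. All the resulting functions are bounded in $H^1(\RR)$, uniformly in $x$. By \eqref{tail} and Fubini's theorem, $\int_N^\infty\|\dot y-Ay\|^2dt\le CN^{-2}$. The Cauchy-Schwarz inequality on dyadic intervals gives $\delta_y(N)\le CN^{-1/2}$. Since $\|y\|\ge\|Q\|$, Lemma~\ref{Test} applies. $\hfill\Box$
\bigskip

\noindent\textbf{Proof of (ii):} We look for formal solutions of $g_{tt}+h_{tt}=g_{xx}$ and $h_{tt}=p^2(g-h)$ of the form
$$g=e^{itp(x)}\sum_{j\ge2}g_j(x)\,t^{-j},\qquad h=e^{itp(x)}\sum_{j\ge0}h_j(x)\,t^{-j}.$$
With $d_j=g_j+h_j$, and with the missing coefficients set to zero, the equations become
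\begin{align*}
p'^2g_{j+2}&=i(2p'g_{j+1}'+p''g_{j+1})+g_j''+p^2d_j+2ip(j-1)d_{j-1}-(j-1)(j-2)d_{j-2}&&(j\ge0),\\
2ipj\,h_j&=j(j-1)h_{j-1}-p^2g_{j+1}&&(j\ge1).
\end{align*}
Choose a nonzero $h_0\in C_c^\infty$ supported in the interior of $\Lambda$. These relations determine $g_2,h_1,g_3,h_2,\dots$ in turn, all smooth and supported in the support of $h_0$. Truncate both series after the index $n+2$, and put $y_n=(g_t,\,g_x,\,h_t,\,h_{tt}/p)$. Then $y_n(t)\in D(A)$, $B^*y_n=0$, and
$$\dot y_n-Ay_n=\Big(g_{tt}+h_{tt}-g_{xx},\ 0,\ 0,\ p^{-1}\partial_t\big(h_{tt}-p^2(g-h)\big)\Big)=O(t^{-n-1}).$$
Thus $\delta_{y_n}(N)=O(N^{-n})$. Moreover $\|y_n(N)\|\to\sqrt2\,\|ph_0\|>0$, and $\|y_n(N)\|_{H^k}=O(N^k)$ for each $k$.

For $l\ge1$, let $\mathcal Y_l$ be the set of smooth real states $M_0$, supported in $\Lambda$, such that $|\lr{M_0,y_n(N)}|\le l\,\delta_{y_n}(N)$ for all $n,N\ge1$. These sets are closed, convex and symmetric. By Lemma~\ref{Test}, their union contains every null controllable state of this Fr\'echet space. If some $\mathcal Y_l$ had an interior point, it would contain all states of the space that are small in some $H^k$ norm. Testing with the real and imaginary parts of $y_n(N)$ would give $\|y_n(N)\|^2=O(N^{k-n})$, which is false for $n=k+1$. So each $\mathcal Y_l$ is nowhere dense. $\hfill\Box$

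\begin{rmq}
The second component of $y_n$ has mean zero, and that of $\dot y_n-Ay_n$ vanishes. Part (ii) therefore holds even if $H$ is only required to tend to $0$ modulo constants. This is convergence of $(E,E_t,P,P_t)$ in $L^2\times H^{-1}\times L^2\times L^2$, so the negative answer applies to \eqref{ML2} as it is written in \cite{BPR}.
\end{rmq}

\end{document}
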